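\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\sdim}{sdim}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\aff}{aff}
\De�clareMathOperator{\sgn}{sign}
\DeclareMathOperator{\sh}{sh}

\title{The Price of an Untrusted Server in\\ Private Federated Multiclass Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

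\begin{document}
\maketitle

\begin{abstract}
Sites that train a shared classifier without trusting the server must each make their own messages differentially private. In Euclidean convex learning, this costs only a factor that depends on the number of sites. We show that in classification the cost can be exponential, and even infinite, as soon as two sites have different distributions. For every finite multiclass hypothesis class \(\cH\), any fixed number of clients and fixed accuracy, we determine the sample complexity up to logarithmic factors in \(|\cH|\) and \(1/\delta\). It is \(\sqrt{\sdim(\cH)}/\epsilon\), where the \emph{splitting dimension} \(\sdim(\cH)\) is a multiclass form of the dual VC dimension. This can equal \(\sqrt{|\cH|}/\epsilon\), whereas a trusted server needs only \(O(\ln|\cH|/\epsilon)\) records. The lower bound holds for \((\epsilon,\delta)\)-privacy, any number of rounds, arbitrary output classifiers and noiseless labels. We also construct a multiclass class that a trusted server learns from a constant number of records and that no protocol with an untrusted server learns from any number. For the Wasserstein-robust Crammer--Singer objective with \(K\) classes, \(P\) bounded features and \(\ell_\infty\) transport cost, the sample complexity is \(\widetilde\Theta(K\sqrt P/\epsilon)\), against a logarithmic dependence on \(P\) with a trusted server. Finally, we give a function of sensitivity one for which every two-party \((\epsilon,\delta)\)-private protocol has error linear in the number of records.
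\end{abstract}

\section{Introduction}

A manufacturer that services equipment at several customer sites would like to train one fault classifier on the data of all of them. The sites see different faults and different operating conditions, and they will not reveal individual records to the manufacturer or to one another. \citet{hernandez2026} study this problem for a Wasserstein-robust multiclass objective. Each client adds Gaussian noise to its model update, so that everything it sends satisfies sample-level differential privacy (DP). Their error bound grows with the square root of the number of model parameters. Is such a price a feature of one algorithm, or is it forced by the lack of trust?

The known theory is encouraging. For Lipschitz convex losses in Euclidean space, the optimal privacy term with \(G\) clients and an untrusted server exceeds the central one by a factor of about \(\sqrt G\) \citep{lowy2023}. This remains true when the clients' distributions differ arbitrarily \citep{gao2024}. Related minimax results are known for statistical estimation \citep{cai2024,auddy2026}. They suggest that a few clients with many records each can do almost as well as a trusted curator.

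A curator, however, can do much more than add noise to a vector. With the exponential mechanism \citep{mcsherry2007}, it learns any finite class \(\cH\) from \(O(\ln|\cH|/\epsilon)\) records \citep{kasiviswanathan2011}. In particular, it finds a relevant sensor among \(P\) candidates at a cost logarithmic in \(P\). For binary classes, central private learnability is equivalent to finite Littlestone dimension, and the worst-case sample complexity is now known to be nearly linear in that dimension \citep{alon2022,moran2026,stemmer2026}. We ask how much of this survives without a curator.

Existing exponential lower bounds restrict the protocol further. Those for the local model assume one record per client \citep{kasiviswanathan2011,duchi2019}, and those for several servers restrict interaction \citep{cheu2023}. \citet{asi2026} study private selection through the interfaces offered by federated systems. An argument that uses identically distributed clients cannot settle our question, because one such client can run the central algorithm by itself. The closest work is that of \citet{mcgregor2010} on two-party protocols with \(n\) records per party. For functions of sensitivity one, they prove an error of \(\Omega(n)\) under pure DP and of \(\widetilde\Omega(\sqrt n)\) under \((\epsilon,\delta)\)-DP. An error of order \(\sqrt n\) is comparable to sampling error, so it does not obstruct learning. Whether a larger gap exists under \((\epsilon,\delta)\)-DP is posed as an open problem by \citet[Section~9]{vadhan2017}, and we know of no later resolution.

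We show that two heterogeneous clients already lose the exponential mechanism, and we identify the quantity that governs their sample complexity instead.

\medskip
\noindent\textbf{Contributions.} All lower bounds below allow any number of rounds, unlimited communication and unlimited computation.
\begin{enumerate}
\item We introduce the splitting dimension \(\sdim(\cH)\). For every finite class, any number of labels, and fixed \(G\ge2\) and accuracy, the sample complexity is \(\sqrt{\sdim(\cH)}/\epsilon\) up to a factor \(O(\ln^2|\cH|\sqrt{\ln(1/\delta)})\) (Theorems~\ref{thm:upper} and~\ref{thm:lower}, Corollary~\ref{cor:char}). The upper bound is agnostic and uses two rounds. The lower bound holds with noiseless labels, and for two clients it holds even at error \(0.48\). The gap to the central model can be exponential.

\item We quantify the role of heterogeneity. For choosing among \(k\) classifiers, with client distributions at total variation distance at most \(\zeta\), the worst-case price of an untrusted server is \(\min\{\zeta,\sqrt k/(\sqrt G\,n\epsilon)\}\), up to logarithmic factors and the error of a single client on its own distribution (Theorem~\ref{thm:lower}(b)).

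\item We construct a multiclass class that is privately learnable from a constant number of records with a trusted server and is not learnable without one (Theorem~\ref{thm:infinite}).

\item We determine, up to logarithmic factors, the dependence on \(K\) and \(P\) for the robust objective of \citet{hernandez2026} with features in a cube (Theorem~\ref{thm:dro}). We also answer the two-party question with a gap of the largest possible order, \(\Omega(n)\) (Theorem~\ref{thm:twoparty}).
\end{enumerate}

The lower bounds join two known tools. One is the fingerprinting method \citep{bun2014,dwork2015}, in the score form of \citet{cai2023}. The other is the Pythagorean inequality for protocol transcripts of \citet{baryossef2004}, who also introduced the idea of moving both parties' inputs along a diagonal; see also \citet{andoni2010}. The point of combining them is that privacy is needed only on the diagonal, where the clients' feature distributions agree and fingerprinting applies. This avoids the bound on information cost that ties the linear gap of \citet{mcgregor2010} to pure DP. The upper bound uses menus of labels \citep{brukhim2022}, completions of partial functions \citep{alon2021} and private multiplicative weights \citep{hardt2010}.

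Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:dim} defines the splitting dimension. Sections~\ref{sec:alg} and~\ref{sec:guarantee} give the algorithm and its guarantees. Section~\ref{sec:lower} contains the lower bounds, Section~\ref{sec:apps} their applications, and Section~\ref{sec:conclusion} the conclusion. Proofs are collected in Appendix~\ref{app:proofs}.

\section{Problem Setup and Preliminaries}
\label{sec:prelim}

\subsection{Problem Setup}

There are \(G\) clients and a server. Client \(g\) holds a dataset \(S_g\) of \(n\) independent records from an unknown distribution \(\PP_g\) on \(\cX\times\cY\), and the datasets are independent. The label set \(\cY\) is countable, with \(K=|\cY|\ge2\). The goal is one shared classifier \(f:\cX\to\cY\) with small risk
\[
R(f):=\frac1G\sum_{g=1}^G\PP_g\bigl(f(x)\ne y\bigr).
\]
Given a class \(\cH\subseteq\cY^{\cX}\) with \(|\cH|\ge2\), the \emph{excess risk} of an output \(\widehat f\) is \(\E R(\widehat f)-\inf_{h\in\cH}R(h)\). The output need not belong to \(\cH\). An instance \((\PP_1,\dots,\PP_G)\) is \emph{realizable} if \(R(h)=0\) for some \(h\in\cH\). It is \emph{\(\zeta\)-heterogeneous} if \(\TV(\PP_g,\PP_{g'})\le\zeta\) for all \(g,g'\). Unless stated otherwise, \(c\) and \(C\) denote positive absolute constants whose values may change.

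\subsection{Distributionally Robust Learning}

For \(M\in\mathbb R^{K\times P}\) with rows \(M_y\), the Crammer--Singer loss is
\[
\ell_{\mathrm{CS}}(M;x,y):=\max_{y'\in[K]}\bigl\{M_{y'}x-M_yx+\mathbf 1\{y'\ne y\}\bigr\}.
\]
Consider a type-1 Wasserstein ball of radius \(r\) around each \(\PP_g\), with transport cost \(\|x-x'\|_\infty+\kappa\mathbf 1\{y\ne y'\}\). Let \(\phi(M):=\max_{y,y'}\|M_y-M_{y'}\|_1\). We work with the dual form of the worst-case risk, as in Proposition~1 of \citet{hernandez2026}, with expectations in place of sample averages:
\begin{equation}
\label{eq:dro}
\begin{aligned}
F(M)&:=\frac1G\sum_{g=1}^G\ \min_{\lambda\ge\phi(M)}\bigl\{\lambda r+\E_{\PP_g}L(M,\lambda;x,y)\bigr\},\\
L(M,\lambda;x,y)&:=\max_{y'\in[K]}\bigl\{\ell_{\mathrm{CS}}(M;x,y')-\kappa\lambda\mathbf 1\{y'\ne y\}\bigr\}.
\end{aligned}
\end{equation}

\subsection{Differential Privacy}

A randomized mechanism \(\mathcal M\) is \((\epsilon,\delta)\)-DP if \(\PP[\mathcal M(S)\in E]\le e^\epsilon\,\PP[\mathcal M(S')\in E]+\delta\) for every event \(E\) and all inputs \(S,S'\) that differ by the replacement of one record.

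A \emph{protocol} consists of finitely many turns. In each turn, a party determined by the earlier messages broadcasts a random message. Its law depends only on the earlier messages and, if the party is a client, on that client's dataset. This covers private coins and private memory, since a party can redraw them from their conditional law before it speaks. The \emph{transcript} \(\Pi\) is the list of all messages, and the output is the server's last message.

\begin{definition}[Private protocol]
\label{def:private}
A protocol is \((\epsilon,\delta)\)-\emph{private} if the mechanism \((S_1,\dots,S_G)\mapsto\Pi\) is \((\epsilon,\delta)\)-DP.
\end{definition}

The algorithm of \citet{hernandez2026} and the inter-silo record-level private algorithms of \citet{lowy2023} and \citet{gao2024} satisfy this definition. It is an information-theoretic requirement, so it excludes protocols that rely on cryptographic assumptions or on secrets shared in advance by the clients.

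With a \emph{trusted server}, the data are pooled and only the output must be DP. We use standard facts about composition, post-processing and the Gaussian mechanism \citep{dwork2014}. We also use the exponential mechanism. Given \(Q\) scores of sensitivity \(\Delta\), it is \((\epsilon,0)\)-DP and selects a score whose expectation is within \(2\Delta\ln Q/\epsilon\) of the largest. A trusted server therefore attains excess risk
\begin{equation}
\label{eq:central}
\frac{2\ln|\cH|}{Gn\epsilon}+\sqrt{\frac{\ln|\cH|}{2Gn}} .
\end{equation}

\section{The Splitting Dimension}
\label{sec:dim}

The usual dimensions of learning theory count the points that hypotheses can label in all ways. Here we need to count the hypotheses that points can divide in all ways.

\begin{definition}[Splitting dimension]
Hypotheses \(h_1,\dots,h_k\in\cH\) are \emph{split} if, for every \(v\in\{\pm1\}^k\), there are a point \(x_v\) and two distinct labels \(y_v^{+1},y_v^{-1}\) such that
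\[
h_j(x_v)=y_v^{v_j}\qquad\text{for all }j\in[k].
\]
The splitting dimension \(\sdim(\cH)\) is the supremum of all such \(k\).
\end{definition}

The two labels may depend on the point but not on the hypothesis. We always have \(1\le\sdim(\cH)\le|\cH|\). The basic example is the class
\[
\cH_k:=\{x\mapsto x_j: j\in[k]\}\quad\text{on }\{\pm1\}^k ,
\]
which models finding the one informative sensor among \(k\). It has \(\sdim(\cH_k)=k\), although its VC and Littlestone dimensions are at most \(\log_2k\). For a binary class with dual VC dimension \(d^*\), we have \(d^*\le\sdim(\cH)\le2d^*+1\). Indeed, the points realize at least \(2^{k-1}\) patterns on any \(k\) split hypotheses, so Sauer's lemma gives \(d^*\ge(k-1)/2\).

To use this dimension in an algorithm, fix an order on \(\cY\). For \(x\in\cX\) and labels \(y<y'\), define a partial function \(\varphi_{x,y,y'}\) on \(\cH\). It equals \(+1\) at \(h\) if \(h(x)=y\), equals \(-1\) if \(h(x)=y'\), and is undefined otherwise. There may be exponentially many such functions, but they have a small set of completions. The next lemma is the disambiguation theorem of \citet{alon2021}, applied with points and hypotheses exchanged.

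\begin{lemma}[Few completions]
\label{lem:completion}
Let \(\cH\) be finite. There is a set \(\overline\Phi\subseteq\{\pm1\}^{\cH}\) with
\[
\log_2|\overline\Phi|\le\sdim(\cH)\,\log_2^2(|\cH|+1)
\]
such that every \(\varphi_{x,y,y'}\) has an extension \(\overline\varphi_{x,y,y'}\in\overline\Phi\).
\end{lemma}

\begin{proof}
See Appendix~\ref{app:completion}.
\end{proof}

\section{DP Federated Classification Algorithm}
\label{sec:alg}

The algorithm has each client publish an accuracy estimate for every hypothesis. The cost of doing so depends on the number of different vectors that one record can contribute. We use the following form of private multiplicative weights \citep{hardt2010,hardt2012}.

\begin{lemma}[Private release of a mean]
\label{lem:release}
Let \(\cW\subseteq[0,1]^Q\) be a known finite set, \(\beta,\epsilon\in(0,1]\) and \(\delta\in(0,1/2]\). If
\[
n\ge C\,\frac{\sqrt{\ln(2|\cW|)\ln(1/\delta)}\;\ln(2Q)}{\epsilon\beta^2},
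\]
there is an \((\epsilon,\delta)\)-DP mechanism that maps any \(n\) vectors in \(\cW\), with mean \(\overline w\), to a vector \(\widehat w\) with \(\E\|\widehat w-\overline w\|_\infty\le\beta\).
\end{lemma}

\begin{proof}
See Appendix~\ref{app:release}.
\end{proof}

With many labels, the vectors \((\mathbf 1\{h(x)=y\})_{h\in\cH}\) can range over all of \(\{0,1\}^{\cH}\) even when \(\sdim(\cH)\) is constant. We therefore modify the hypotheses first. Suppose that each point \(x\) has a short public \emph{menu} \(\cL(x)\subseteq\cY\). For labels \(y<y'\), say that \(y\) \emph{beats} \(y'\) at \((h,x)\) if \(\overline\varphi_{x,y,y'}(h)=+1\), and that \(y'\) beats \(y\) otherwise. Define
\begin{equation}
\label{eq:w}
w_h(x,y):=\mathbf 1\{y\in\cL(x)\text{ and }y\text{ beats every other label of }\cL(x)\text{ at }(h,x)\}.
\end{equation}
At most one label has \(w_h(x,y)=1\). Let \(f_h(x)\) be that label if it exists, and \(h(x)\) otherwise. Since \(h(x)\) beats every other label,
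\begin{equation}
\label{eq:sandwich}
\mathbf 1\{h(x)=y,\ y\in\cL(x)\}\ \le\ w_h(x,y)\ \le\ \mathbf 1\{f_h(x)=y\}.
\end{equation}

\begin{algorithm}[t]
\caption{Two-round private federated classification}
\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Parameters:} \(\cH\), \(\alpha\), \(\epsilon\), \(\delta\), \(s=\lceil4/\alpha\rceil\)
\State \textbf{Client Update:}
\For{clients \(g=1,\dots,G\) and \(t=1,\dots,s\)}
\State Score each \(h\in\cH\) by the number of \((x,y)\in S_g\) with \(h(x)=y\) and \(h_{g,t'}(x)\ne y\) for all \(t'<t\)
\State Select \(h_{g,t}\) by the exponential mechanism with parameter \(\epsilon/(2s)\)
\EndFor
\State \textbf{Server Update:} collect and broadcast all \(h_{g,t}\), which define \(\cL(x)=\{h_{g,t}(x):g\in[G],t\in[s]\}\)
\State \textbf{Client Update:}
\For{clients \(g=1,\dots,G\)}
\State Map each record to the vector \((w_h(x,y))_{h\in\cH}\) of \eqref{eq:w}
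\State Send an estimate \(\widehat w_g\) of their mean, using Lemma~\ref{lem:release} with privacy \((\epsilon/2,\delta)\) and \(\beta=\alpha/8\)
\EndFor
\State \textbf{Server Update:} choose \(\widehat h\in\arg\max_h\sum_g\widehat w_g(h)\) and output \(f_{\widehat h}\)
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} puts these pieces together. The first round builds a menu that contains, for every hypothesis, almost all the labels it predicts correctly. By \eqref{eq:sandwich}, passing from \(h\) to \(f_h\) then loses little accuracy. The completions make the number of possible record vectors small, which keeps the second round cheap. The algorithm enumerates \(\cH\) and \(\overline\Phi\), and we make no claim of computational efficiency.

\section{Privacy and Accuracy Guarantees}
\label{sec:guarantee}

\begin{theorem}[Upper bound]
\label{thm:upper}
Let \(\cH\) be finite, \(\alpha,\epsilon\in(0,1]\), \(\delta\in(0,1/2]\) and \(m:=\min\{K,G/\alpha\}\). If
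\[
n\ge C\left(\frac{\sqrt{m\,\sdim(\cH)\ln(1/\delta)}\;\ln^2|\cH|}{\epsilon\alpha^2}+\frac{\ln|\cH|}{\alpha^3}\right),
\]
then Algorithm~\ref{alg:main} is \((\epsilon,\delta)\)-private and has excess risk at most \(\alpha\) on every instance.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

Theorem~\ref{thm:upper} makes no assumption on label noise or heterogeneity, and its bound stays finite as \(K\) grows. Compared with \eqref{eq:central}, the main new factor is \(\sqrt{\sdim(\cH)}\). We show next that no protocol avoids it, for any class.

\section{Lower Bound Analysis}
\label{sec:lower}

All our lower bounds come from one construction. Let \(\Sigma\) be a finite alphabet and \(I\) a compact interval. Let \((q_t)_{t\in I}\) be a continuously differentiable family of distributions on \(\Sigma\), with score \(z_t(u):=\dot q_t(u)/q_t(u)\), set to zero where \(q_t(u)=0\). We assume \(\E_{u\sim q_t}z_t(u)^2\le1\). For \(\theta\in I^k\), write \(Q_\theta:=q_{\theta_1}\otimes\dots\otimes q_{\theta_k}\).

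Fix \(\zeta\in(0,1]\). Each client \(g\) has a fixed map \(\psi_g\) from \(\Sigma^k\) to records and a fixed, finitely supported background distribution. A client \emph{with parameter \(\theta\)} generates each record as follows. With probability \(\zeta\) the record is \(\psi_g(v)\) with \(v\sim Q_\theta\), and otherwise it is drawn from the background.

We first consider the \emph{diagonal}, where all clients have the same parameter \(\theta\). Let \(p_\theta\) be the density of the transcript there. A private transcript reacts very little to a typical coordinate of \(\theta\).

\begin{lemma}[Sensitivity on the diagonal]
\label{lem:diagonal}
For every \((\epsilon,\delta)\)-private protocol and every interior point \(\theta\) of \(I^k\),
\begin{equation}
\label{eq:diag1}
\frac1k\sum_{j=1}^k\Bigl\|\frac{\partial p_\theta}{\partial\theta_j}\Bigr\|_1\le\zeta Gn\left(\frac{\sinh\epsilon}{\sqrt k}+2\delta\right).
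\end{equation}
If also \(|z_t(u)|\le1\) for all \(t\) and \(u\), then
\begin{equation}
\label{eq:diag2}
\frac1k\sum_{j=1}^k\Bigl\|\frac{\partial p_\theta}{\partial\theta_j}\Bigr\|_1\le\zeta n\sinh(\epsilon)\sqrt{G/k}+2n\sqrt{\zeta G\delta}.
\end{equation}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:diagonal}.
\end{proof}

We now leave the diagonal. Call each client either \emph{positive} or \emph{negative}, and cut \(I\) into intervals of equal length \(\ell\). A \emph{random planted instance} is defined by the following independent uniform choices: an index \(j\in[k]\), values \(\theta_i\in I\) for \(i\ne j\), and one of the intervals \([a,b]\). Let \(\theta(t)\) be the resulting vector with \(j\)th coordinate \(t\). Positive clients get parameter \(\theta(b)\) and negative clients get \(\theta(a)\). Let \(p_*\) be the density of the transcript on this instance.

\begin{lemma}[Transfer to heterogeneous clients]
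\label{lem:transfer}
Suppose that the left side of \eqref{eq:diag1} is at most \(\sigma\) for all interior \(\theta\). Let \(u_\Pi:\Sigma^k\to[-1,1]\) be any function determined by the transcript. Then, in expectation over the planted instance and \(\Pi\sim p_*\),
\begin{align}
\E\,\TV(p_*,p_{\theta(a)})&\le\sqrt{2\ell\sigma},\label{eq:tv}\\
\mathrm{Adv}:=\E\bigl[\E_{v\sim Q_{\theta(b)}}u_\Pi(v)-\E_{v\sim Q_{\theta(a)}}u_\Pi(v)\bigr]&\le\ell\bigl(k^{-1/2}+5\sqrt{\ell\sigma}\bigr).\label{eq:adv}
\end{align}
In particular, there are absolute constants \(k_0\ge64\) and \(\sigma_0>0\) such that both quantities are at most \(0.04\) whenever \(\ell\le2\pi\), \(k\ge k_0\) and \(\sigma\le\sigma_0\).
\end{lemma}

\begin{proof}
See Appendix~\ref{app:transfer}.
\end{proof}

Inequality~\eqref{eq:diag1} also holds for the output of a trusted server, but Lemma~\ref{lem:transfer} does not. A trusted server can test whether two clients differ in a coordinate while hiding the value they share when they agree. A protocol cannot: to expose a difference, its transcript must also expose the shared value. Since the informative coordinate is unknown, the transcript would have to expose most of the \(k\) coordinates, which Lemma~\ref{lem:diagonal} forbids.

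\begin{theorem}[Lower bound]
\label{thm:lower}
Let \(\cH\) be any class and \(k\) an integer with \(k_0\le k\le\sdim(\cH)\). Let \(G\ge2\) and \(\epsilon,\zeta\in(0,1]\). Every \((\epsilon,\delta)\)-private protocol satisfies the following.
\begin{enumerate}
\item[(a)] If \(\zeta Gn\le c\min\{\sqrt k/\epsilon,\,1/\delta\}\), there is a realizable \(\zeta\)-heterogeneous instance on which
\[
\E R(\widehat f)\ge0.98\,\zeta\,\frac{\lfloor G/2\rfloor}{G}.
\]
\item[(b)] If \(\delta\le1/(Gn^2)\), there is a \(\zeta\)-heterogeneous instance on which the excess risk is at least
\[
c\min\left\{\zeta,\ \frac{\sqrt k}{\sqrt G\,n\epsilon}\right\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Theorem~\ref{thm:upper} and part (a) with \(\zeta=1\) give our main result.

\begin{corollary}[Characterization]
\label{cor:char}
Let \(\cH\) be finite with \(d:=\sdim(\cH)\ge k_0\). Let \(G\ge2\), \(\alpha\in(0,1/4]\), \(\epsilon\in(0,1]\) and \(0<\delta\le\epsilon/\sqrt d\). The least \(n\) for which some \((\epsilon,\delta)\)-private protocol has excess risk at most \(\alpha\) on all instances satisfies
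\[
\frac{c}{G}\cdot\frac{\sqrt d}{\epsilon}\ \le\ n\ \le\ \frac{C\sqrt{G\ln(1/\delta)}\,\ln^2|\cH|}{\alpha^3}\cdot\frac{\sqrt d}{\epsilon}.
\]
The same bounds hold if only realizable instances are considered.
\end{corollary}

For \(\cH_k\), two clients thus need \(\Omega(\sqrt k/\epsilon)\) records, while a trusted server needs \(O(\ln k/\epsilon)\). In particular, the federated sample complexity can be exponential in the Littlestone dimension.

Part (b) shows that, for \(\cH_k\), one cannot do much better than the better of two elementary protocols. In the first, one client runs the exponential mechanism on its own data. By \eqref{eq:central}, the excess risk is at most \(2\zeta+2\ln k/(n\epsilon)+\sqrt{\ln k/(2n)}\). In the second, every client publishes all \(k\) empirical risks with Gaussian noise, and the server minimizes their average. The excess risk is
\[
O\left(\frac{\sqrt{k\ln k\,\ln(1.25/\delta)}}{\sqrt G\,n\epsilon}+\sqrt{\frac{\ln k}{Gn}}\right).
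\]
The first term of each bound matches one of the two terms in (b), up to logarithmic factors.

\section{Applications}
\label{sec:apps}

\subsection{A Class That Is Learnable Only with a Trusted Server}

For binary classes, the price of an untrusted server is always finite. A privately learnable binary class has finite Littlestone dimension \citep{alon2022}, so each client can privately release the risks of all hypotheses \citep{ghazi2021}. With many labels this fails.

Let \(\cX=\bigcup_{k\ge1}\{-1,0,1\}^k\). For every \(k\ge1\), \(j\in[k]\) and \(\tau\in\{\pm1\}^k\), define
\[
h_{j,\tau}(x):=
\begin{cases}
x_j&\text{if \(x\) has length \(k\), \(x_j\ne0\), and \(x_i\in\{0,\tau_i\}\) for all \(i\ne j\)},\\
(j,\tau)&\text{otherwise}.
\end{cases}
\]
Let \(\cH_\infty\) be the class of all these hypotheses. We call the label \((j,\tau)\) the \emph{name} of \(h_{j,\tau}\). Labels that name a hypothesis are a familiar device in multiclass learning \citep{daniely2015}.

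\begin{theorem}[Infinite price of an untrusted server]
\label{thm:infinite}
The class \(\cH_\infty\) has \(\sdim(\cH_\infty)\le3\) and the following properties.
\begin{enumerate}
\item[(a)] For \(\alpha,\delta\in(0,1/2]\) and \(\epsilon\in(0,1]\), a trusted server attains \(\E R(\widehat f)\le\alpha\) on all realizable instances under \((\epsilon,\delta)\)-DP with
\[
n=O\left(\frac{\ln(1/\alpha)\ln(1/(\alpha\delta))}{\alpha\epsilon}\right).
\]
\item[(b)] For all \(G\ge2\), \(n\ge1\), \(\epsilon<\infty\) and \(\delta\le c/(Gn)\), every \((\epsilon,\delta)\)-private protocol has a realizable instance on which \(\E R(\widehat f)\ge0.98\lfloor G/2\rfloor/G\).
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:infinite}.
\end{proof}

If the clients have the same distribution, any one of them can run the learner of part (a). The impossibility therefore needs both heterogeneity and the lack of trust. The proof of (b) also shows that, for two clients and small \(\delta\), the \(k2^k\) hypotheses with \(\tau\) of length \(k\) require \(\Omega(\sqrt k/\epsilon)\) records. Hence some power of \(\ln|\cH|\) is needed in Corollary~\ref{cor:char}, even for classes whose central sample complexity is constant.

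\subsection{Wasserstein-Robust Multiclass Classification}

We return to the objective \eqref{eq:dro}. We take features in \([-1,1]^P\), as produced by scaling each sensor separately. The experiments of \citet{hernandez2026} use the same transport cost but also normalize each record in \(\ell_2\), and our lower bound does not cover that smaller domain.

\begin{theorem}[Robust Crammer--Singer learning]
\label{thm:dro}
Fix \(\kappa>0\), \(0<r\le\min\{1,\kappa\}/20\) and \(\alpha\in(0,1/2)\). Let \(G,K\ge2\), \(P\ge\max\{K,2k_0\}\), \(\epsilon\in(0,1]\) and \(0<\delta\le\epsilon/\sqrt P\). Consider the task of attaining \(\E F(\widehat M)\le\inf_MF(M)+\alpha\) on all instances with features in \([-1,1]^P\).
\begin{enumerate}
\item[(a)] Every \((\epsilon,\delta)\)-private protocol needs \(Gn\ge cK\sqrt P/\epsilon\).
\item[(b)] A one-round \((\epsilon,\delta)\)-private protocol succeeds with \(n=O\bigl(K\sqrt P\,\ln K\ln P\sqrt{\ln(1/\delta)}/\epsilon\bigr)\).
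\item[(c)] A trusted server succeeds under \((\epsilon,0)\)-DP with \(n=O(K\ln K\ln P/\epsilon)\).
\end{enumerate}
The constants in (b) and (c) depend only on \(r\), \(\kappa\) and \(\alpha\).
\end{theorem}

\begin{proof}
See Appendix~\ref{app:dro}.
\end{proof}

Robustness to \(\ell_\infty\) shifts acts as an \(\ell_1\) penalty, so good models are nearly sparse. A trusted server turns this into a logarithmic dependence on the number of sensors. Without one, the dependence is \(\sqrt P\) for every algorithm, whatever its communication schedule or its allocation of the privacy budget.

\subsection{Two-Party Differential Privacy}

Suppose two parties hold \(x_1,\dots,x_n\) and \(x'_1,\dots,x'_n\) in \(\{\pm1\}^k\), and let
\[
\Gamma:=\max_{j\in[k]}\ \frac12\sum_{i=1}^n(x_{ij}-x'_{ij}).
\]
This function has sensitivity one, so a curator estimates it with error \(O(1/\epsilon)\).

\begin{theorem}[Linear gap under approximate privacy]
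\label{thm:twoparty}
Let \(n\) be sufficiently large, \(k=\lceil Cn^2\rceil\) and \(\delta\le c/n\). For every \((1,\delta)\)-private protocol with two clients, there are inputs on which the output differs from \(\Gamma\) by more than \(n/4\) with probability more than \(1/3\).
\end{theorem}

\begin{proof}
See Appendix~\ref{app:twoparty}.
\end{proof}

The usual two-party definition asks that each party's view be DP with respect to the other's data. This implies Definition~\ref{def:private}, so the theorem applies to it as well.

\section{Conclusion}
\label{sec:conclusion}

With a few heterogeneous clients and an untrusted server, the sample complexity of private classification over a finite class is the square root of the splitting dimension, up to logarithmic factors in the size of the class and in \(1/\delta\). Two rounds attain this rate, and further interaction cannot improve it beyond those factors. The loss relative to a trusted server can be exponential for binary classes and infinite for multiclass ones. It also appears in Wasserstein-robust linear classification. A deployment that needs the central rates must therefore add trust, cryptography or assumptions on the data. Our characterization leaves a gap that is polylogarithmic in \(|\cH|\) and polynomial in \(G\) and \(1/\alpha\). Closing it, and characterizing which infinite multiclass classes are learnable in this model, remain open.

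\begin{thebibliography}{99}\small

\bibitem[Alon et~al.(2021)]{alon2021}
N.~Alon, S.~Hanneke, R.~Holzman, and S.~Moran. A theory of PAC learnability of partial concept classes. In \emph{FOCS}, 2021.

\bibitem[Alon et~al.(2022)]{alon2022}
N.~Alon, M.~Bun, R.~Livni, M.~Malliaris, and S.~Moran. Private and online learnability are equivalent. \emph{Journal of the ACM}, 69(4), 2022.

\bibitem[Andoni et~al.(2010)]{andoni2010}
A.~Andoni, T.~S. Jayram, and M.~P\u{a}tra\c{s}cu. Lower bounds for edit distance and product metrics via Poincar\'e-type inequalities. In \emph{SODA}, 2010.

\bibitem[Asi et~al.(2026)]{asi2026}
H.~Asi, V.~Feldman, J.~Nelson, H.~L. Nguyen, K.~Talwar, and S.~Zhou. Complexity of differentially private selection via federated APIs. arXiv:2610.38789, 2026.

\bibitem[Auddy et~al.(2026)]{auddy2026}
A.~Auddy, X.~Peng, and S.~Paul. Statistical limits and efficient algorithms for differentially private federated learning. arXiv:2605.18656, 2026.

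\bibitem[Bar-Yossef et~al.(2004)]{baryossef2004}
Z.~Bar-Yossef, T.~S. Jayram, R.~Kumar, and D.~Sivakumar. An information statistics approach to data stream and communication complexity. \emph{Journal of Computer and System Sciences}, 68(4), 2004.

\bibitem[Brukhim et~al.(2022)]{brukhim2022}
N.~Brukhim, D.~Carmon, I.~Dinur, S.~Moran, and A.~Yehudayoff. A characterization of multiclass learnability. In \emph{FOCS}, 2022.

\bibitem[Bun et~al.(2014)]{bun2014}
M.~Bun, J.~Ullman, and S.~Vadhan. Fingerprinting codes and the price of approximate differential privacy. In \emph{STOC}, 2014.

\bibitem[Cai et~al.(2023)]{cai2023}
T.~T. Cai, Y.~Wang, and L.~Zhang. Score attack: A lower bound technique for optimal differentially private learning. Preprint, 2023.

\bibitem[Cai et~al.(2024)]{cai2024}
T.~T. Cai, A.~Chakraborty, and L.~Vuursteen. Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints. Preprint, 2024.

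\bibitem[Cheu and Yan(2023)]{cheu2023}
A.~Cheu and C.~Yan. Necessary conditions in multi-server differential privacy. In \emph{ITCS}, 2023.

\bibitem[Daniely et~al.(2015)]{daniely2015}
A.~Daniely, S.~Sabato, S.~Ben-David, and S.~Shalev-Shwartz. Multiclass learnability and the ERM principle. \emph{Journal of Machine Learning Research}, 16, 2015.

\bibitem[Duchi and Rogers(2019)]{duchi2019}
J.~Duchi and R.~Rogers. Lower bounds for locally private estimation via communication complexity. In \emph{COLT}, 2019.

\bibitem[Dwork and Roth(2014)]{dwork2014}
C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. \emph{Foundations and Trends in Theoretical Computer Science}, 9(3--4), 2014.

\bibitem[Dwork et~al.(2015)]{dwork2015}
C.~Dwork, A.~Smith, T.~Steinke, J.~Ullman, and S.~Vadhan. Robust traceability from trace amounts. In \emph{FOCS}, 2015.

\bibitem[Gao et~al.(2024)]{gao2024}
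C.~Gao, A.~Lowy, X.~Zhou, and S.~J. Wright. Private heterogeneous federated learning without a trusted server revisited: Error-optimal and communication-efficient algorithms for convex losses. In \emph{ICML}, 2024.

\bibitem[Ghazi et~al.(2021)]{ghazi2021}
B.~Ghazi, N.~Golowich, R.~Kumar, and P.~Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. In \emph{STOC}, 2021.

\bibitem[Hardt and Rothblum(2010)]{hardt2010}
M.~Hardt and G.~N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In \emph{FOCS}, 2010.

\bibitem[Hardt et~al.(2012)]{hardt2012}
M.~Hardt, K.~Ligett, and F.~McSherry. A simple and practical algorithm for differentially private data release. In \emph{NeurIPS}, 2012.

\bibitem[Hernandez et~al.(2026)]{hernandez2026}
A.~P. Hernandez, M.~Ibrahim, and N.~Gebraeel. Private and distributionally robust federated multiclass classification. arXiv:2610.13631, 2026.

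\bibitem[Kasiviswanathan et~al.(2011)]{kasiviswanathan2011}
S.~P. Kasiviswanathan, H.~K. Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith. What can we learn privately? \emph{SIAM Journal on Computing}, 40(3), 2011.

\bibitem[Lowy and Razaviyayn(2023)]{lowy2023}
A.~Lowy and M.~Razaviyayn. Private federated learning without a trusted server: Optimal algorithms for convex losses. In \emph{ICLR}, 2023.

\bibitem[McGregor et~al.(2010)]{mcgregor2010}
A.~McGregor, I.~Mironov, T.~Pitassi, O.~Reingold, K.~Talwar, and S.~Vadhan. The limits of two-party differential privacy. In \emph{FOCS}, 2010.

\bibitem[McSherry and Talwar(2007)]{mcsherry2007}
F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.

\bibitem[Moran and Yan(2026)]{moran2026}
S.~Moran and C.~Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160, 2026.

\bibitem[Stemmer and Tsfadia(2026)]{stemmer2026}
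U.~Stemmer and E.~Tsfadia. Refuting the log-star conjecture for private learning. arXiv:2611.39890, 2026.

\bibitem[Vadhan(2017)]{vadhan2017}
S.~Vadhan. The complexity of differential privacy. In \emph{Tutorials on the Foundations of Cryptography}. Springer, 2017.

\end{thebibliography}

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:completion}}
\label{app:completion}

\begin{proof}
We follow the halving argument of \citet{alon2021}. A family \(\Psi\) of partial functions on \(\cH\) \emph{shatters} \(A\subseteq\cH\) if every map \(A\to\{\pm1\}\) is the restriction of a member of \(\Psi\). Let \(\sh(\Psi)\) be the number of shattered sets. It is at least one when \(\Psi\) is nonempty. Let \(\Phi\) be the family of all \(\varphi_{x,y,y'}\). A set shattered by \(\Phi\) is split, so \(\sh(\Phi)\le(|\cH|+1)^{\sdim(\cH)}\).

For \(h\in\cH\), let \(\Psi_{h,\pm}\) consist of the members of \(\Psi\) with value \(\pm1\) at \(h\). A set \(A\) shattered by either of these families avoids \(h\) and is shattered by \(\Psi\). If \(A\) is shattered by both, then \(\Psi\) also shatters \(A\cup\{h\}\). Hence
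\[
\sh(\Psi_{h,+})+\sh(\Psi_{h,-})\le\sh(\Psi).
\]

To extend \(\varphi\in\Phi\), start from \(\Psi=\Phi\) and go through \(\cH\) in a fixed order. At \(h\), predict the sign \(e\) that maximizes \(\sh(\Psi_{h,e})\), with ties broken in favor of \(+\). If \(\varphi(h)=-e\), mark \(h\), set \(\overline\varphi(h)=-e\), and replace \(\Psi\) by \(\Psi_{h,-e}\). Otherwise set \(\overline\varphi(h)=e\).

The family \(\Psi\) always contains \(\varphi\), and each mark at least halves \(\sh(\Psi)\). There are therefore at most \(\log_2\sh(\Phi)\) marks. The marked set determines \(\overline\varphi\), so \(|\overline\Phi|\le(|\cH|+1)^{\log_2\sh(\Phi)}\).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:release}}
\label{app:release}

\begin{proof}
Let \(T=\lceil2\ln(2|\cW|)/\beta^2\rceil\) and \(\epsilon_0=\epsilon/(4\sqrt{T\ln(1/\delta)})\). Run the exponential weights algorithm on \(\cW\) for \(T\) steps, and let \(m_t\) be the mean of its distribution at step \(t\). At that step, select \(b_t\in\{\pm e_1,\dots,\pm e_Q\}\) by the exponential mechanism with parameter \(\epsilon_0\) and score \(\langle b,\overline w-m_t\rangle\). This score has sensitivity \(1/n\). Give each \(w\in\cW\) the gain \(\langle b_t,w\rangle\). Output \(\widehat w=T^{-1}\sum_tm_t\).

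The output depends on the data only through the \(b_t\). By advanced composition, it is \((\epsilon',\delta)\)-DP with
\[
\epsilon'=\sqrt{2T\ln(1/\delta)}\,\epsilon_0+T\epsilon_0(e^{\epsilon_0}-1)\le\epsilon .
\]
The gains at each step lie in an interval of length one, and \(\overline w\) is in the convex hull of \(\cW\). The regret bound for exponential weights therefore gives \(\sum_t\langle b_t,\overline w-m_t\rangle\le\sqrt{T\ln|\cW|/2}\le\beta T/2\). Hence
\[
\E\|\widehat w-\overline w\|_\infty\le\frac1T\sum_{t=1}^T\E\|\overline w-m_t\|_\infty\le\frac\beta2+\frac{2\ln(2Q)}{n\epsilon_0}\le\beta .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

\begin{proof}
Each menu has at most \(\min\{K,Gs\}\le5m\) labels. The vector \((w_h(x,y))_h\) is either zero or a coordinatewise product of fewer than \(5m\) vectors of the form \(\mathbf 1\{\overline\varphi=e\}\), with \(\overline\varphi\in\overline\Phi\) and \(e=\pm1\). By Lemma~\ref{lem:completion}, it lies in a known set \(\cW\) with
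\[
\ln(2|\cW|)\le C\,m\,\sdim(\cH)\ln^2|\cH| .
\]
The assumption on \(n\) thus allows Lemma~\ref{lem:release} to be used with \(Q=|\cH|\) and \(\beta=\alpha/8\).

\emph{Privacy.} Replace one record of client \(g\). Given the earlier selections, its first-round scores have sensitivity one, so its \(s\) selections are \((\epsilon/2,0)\)-DP together. Given the menu, its second message is \((\epsilon/2,\delta)\)-DP. All other messages depend on \(S_g\) only through these. Composition and post-processing give the claim.

\emph{The menu.} Let \(U_{g,t}\) be the largest score of client \(g\) at step \(t\), and define \(U_{g,s+1}\) in the same way. These numbers are nonincreasing in \(t\). The selected scores count disjoint sets of records, so they sum to at most \(n\). Each is within \(4s\ln|\cH|/\epsilon\) of \(U_{g,t}\) in expectation. Therefore
\[
\frac{\E U_{g,s+1}}{n}\le\frac1s+\frac{4s\ln|\cH|}{n\epsilon}.
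\]
For every \(h\), at most \(U_{g,s+1}\) records of \(S_g\) have \(h(x)=y\) and \(y\notin\cL(x)\).

\emph{Empirical risk.} Let \(\widehat R\) be the empirical risk on all \(Gn\) records, and let \(h^*\) minimize \(R\) over \(\cH\). Apply the right inequality of \eqref{eq:sandwich} to \(\widehat h\) and the left one to \(h^*\). By the choice of \(\widehat h\),
\[
\E\widehat R(f_{\widehat h})\le R(h^*)+2\beta+\frac1s+\frac{4s\ln|\cH|}{n\epsilon}.
\]

\emph{Generalization.} The output is determined by \(Gs+1\) members of \(\cH\), so it lies in a fixed family of at most \(|\cH|^{Gs+1}\) classifiers. The \(Gn\) records are independent. Hoeffding's lemma and the maximal inequality give
\[
\E\bigl[R(f_{\widehat h})-\widehat R(f_{\widehat h})\bigr]\le\sqrt{\frac{(Gs+1)\ln|\cH|}{2Gn}}\le\sqrt{\frac{s\ln|\cH|}{n}}.
\]
We have \(2\beta+1/s\le\alpha/2\), and the two remaining terms sum to at most \(\alpha/2\) by the assumption on \(n\).
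\end{proof}

\subsection{Proof of Lemma~\ref{lem:diagonal}}
\label{app:diagonal}

\begin{proof}
Only finitely many datasets can occur. At each turn, take the average of the speaker's message laws over its possible datasets as a reference law. With respect to the resulting measure on transcripts, the transcript density is a product with one factor per turn. Grouping the factors by speaker gives
\begin{equation}
\label{eq:factor}
p(\pi\mid S_1,\dots,S_G)=\prod_{g=1}^Gp_g(\pi\mid S_g).
\end{equation}

For record \(i\) of client \(g\), let \(\omega_{g,i}\) denote the full outcome of its generation, including which branch was taken. Its score vector \(Z_{g,i}\in\mathbb R^k\) is \((z_{\theta_j}(v_j))_{j\le k}\) if the record came from \(v\sim Q_\theta\), and is zero otherwise. In the first case its coordinates are independent and centered, with variances at most one. Put
\[
A_g:=\E\Bigl[\sum_{i=1}^nZ_{g,i}\Bigm|\Pi\Bigr],\qquad A:=\sum_{g=1}^GA_g .
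\]
Differentiating the finite sum that defines \(p_\theta\) gives \(\partial p_\theta/\partial\theta_j=p_\theta\,A^{(j)}\), where \(A^{(j)}\) is the \(j\)th coordinate of \(A\). Outcomes of probability zero contribute nothing, because their derivatives vanish at an interior \(\theta\). The quantity to be bounded is thus \(\E\|A\|_1/k\).

\emph{A fingerprinting inequality.} We claim that, for every map \(\Lambda\) from transcripts to \([-B,B]^k\),
\begin{equation}
\label{eq:attack}
\E\langle\Lambda(\Pi),Z_{g,i}\rangle\le\zeta\Bigl(\sinh(\epsilon)\bigl(\E\|\Lambda(\Pi)\|_2^2\bigr)^{1/2}+2\delta Bk\Bigr).
\end{equation}
Write \(\omega=\omega_{g,i}\) and \(Z=Z_{g,i}\). Let \(\Pi'\) be the transcript of a run in which this record is replaced by an independent copy. Then \(\Pi'\) has the same law as \(\Pi\) and is independent of \(\omega\). Given \(\omega\), the laws of \(\Pi\) and \(\Pi'\) satisfy the DP inequality in both directions.

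Let \(W=\langle\Lambda(\Pi),Z\rangle\) and \(W'=\langle\Lambda(\Pi'),Z\rangle\). Both are at most \(B\|Z\|_1\) in absolute value. Integrating the DP inequality over tail events given \(\omega\), and then averaging over \(\omega\), yields
\[
\E W_+\le e^\epsilon\,\E W'_++\delta B\,\E\|Z\|_1,\qquad
\E W_-\ge e^{-\epsilon}\,\E W'_--\delta B\,\E\|Z\|_1 .
\]
Since \(\E W'=0\), we have \(\E W'_+=\E W'_-=\E|W'|/2\). Hence \(\E W\le\sinh(\epsilon)\E|W'|+2\delta B\,\E\|Z\|_1\). The vector \(Z\) is zero outside an event of probability \(\zeta\). On that event, the Cauchy--Schwarz inequality and the orthogonality of its coordinates give \(\E|W'|\le\zeta(\E\|\Lambda(\Pi)\|_2^2)^{1/2}\) and \(\E\|Z\|_1\le\zeta k\). This proves \eqref{eq:attack}.

\emph{First bound.} Take \(\Lambda=\sgn(A)\), coordinatewise, and sum \eqref{eq:attack} over all \(Gn\) records. The left sides add up to \(\E\|A\|_1\). Thus \(\E\|A\|_1\le\zeta Gn(\sinh(\epsilon)\sqrt k+2\delta k)\), which is \eqref{eq:diag1}.

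\emph{Second bound.} If the scores are bounded by one, we may take \(\Lambda=A_g\) and \(B=n\). Let \(V_g=\E\|A_g\|_2^2\). Summing \eqref{eq:attack} over the records of client \(g\) gives \(V_g\le\zeta n\sinh(\epsilon)\sqrt{V_g}+2\zeta\delta n^2k\), and so
\[
V_g\le\zeta^2n^2\sinh^2\epsilon+4\zeta\delta n^2k .
\]
By \eqref{eq:factor}, the outcomes of different clients are independent given \(\Pi\). For \(g\ne g'\), it follows that
\[
\E\langle A_g,A_{g'}\rangle=\E\Bigl\langle\sum_iZ_{g,i},\sum_iZ_{g',i}\Bigr\rangle=0 .
\]
Therefore \(\E\|A\|_1/k\le(\E\|A\|_2^2/k)^{1/2}=(\sum_gV_g/k)^{1/2}\), which gives \eqref{eq:diag2}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:transfer}}
\label{app:transfer}

\begin{proof}
If \(t\) is drawn uniformly from \([a,b]\), then \(\theta(t)\) is uniform on \(I^k\) and independent of \(j\). We use this fact twice. First, define
\[
\Delta:=\frac12\int_a^b\Bigl\|\frac{\partial p_{\theta(t)}}{\partial t}\Bigr\|_1dt .
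\]
Then \(\E\Delta\le\ell\sigma/2\), and \(\TV(p_{\theta(t)},p_{\theta(t')})\le\Delta\) for all \(t,t'\in[a,b]\).

\emph{Leaving the diagonal.} Fix the instance. For \(t,t'\in\{a,b\}\), let \(p_{tt'}\) be the transcript density when positive clients have parameter \(\theta(t)\) and negative clients have \(\theta(t')\). Thus \(p_*=p_{ba}\). Averaging \eqref{eq:factor} over the independent datasets gives \(p_{tt'}=\mu_t\nu_{t'}\) for nonnegative functions \(\mu_a,\mu_b,\nu_a,\nu_b\) of the transcript. Write \(\aff(p,p')=\int\sqrt{pp'}\). Then
\[
\aff(p_{aa},p_{ba})+\aff(p_{ab},p_{bb})=\int\sqrt{\mu_a\mu_b}\,(\nu_a+\nu_b)\ge2\int\sqrt{\mu_a\mu_b\nu_a\nu_b}=2\aff(p_{aa},p_{bb}).
\]
This is the Pythagorean inequality of \citet{baryossef2004}. Since \(\aff\le1\), it gives \(1-\aff(p_{aa},p_{ba})\le2(1-\aff(p_{aa},p_{bb}))\). The standard inequalities \(1-\aff\le\TV\le\sqrt{2(1-\aff)}\) now yield
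\[
\TV(p_*,p_{\theta(a)})\le2\sqrt\Delta .
\]
Jensen's inequality proves \eqref{eq:tv}. By the triangle inequality, for every \(t\in[a,b]\),
\begin{equation}
\label{eq:close}
\TV(p_*,p_{\theta(t)})\le2\sqrt\Delta+\min\{1,\Delta\}\le3\sqrt\Delta .
\end{equation}

\emph{The advantage.} For a transcript \(\pi\), let
\[
m_i(\pi,\theta):=\frac{\partial}{\partial\theta_i}\E_{v\sim Q_\theta}u_\pi(v)=\E_{v\sim Q_\theta}\bigl[u_\pi(v)\,z_{\theta_i}(v_i)\bigr].
\]
The scores are orthogonal and have norms at most one. Bessel's inequality gives \(\sum_im_i^2\le1\). Hence \(|m_i|\le1\) and \(k^{-1}\sum_im_i\le k^{-1/2}\). By \eqref{eq:close}, the advantage on a fixed instance is
\[
\int_a^b\E_{\Pi\sim p_*}m_j(\Pi,\theta(t))\,dt\le\int_a^b\E_{\Pi\sim p_{\theta(t)}}m_j(\Pi,\theta(t))\,dt+6\ell\sqrt\Delta .
\]
Now average over the instance. In the integral on the right, the law of \((\theta(t),\Pi)\) does not depend on \(j\), so its average is at most \(\ell k^{-1/2}\). The last term has average at most \(6\ell\sqrt{\ell\sigma/2}\le5\ell\sqrt{\ell\sigma}\). This proves \eqref{eq:adv}.
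\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\begin{proof}
Let \(h_1,\dots,h_k\) be split, and let \(\Sigma=\{\pm1\}\). A positive client uses \(\psi_g(v)=(x_v,y_v^{+1})\), and a negative client uses \(\psi_g(v)=(x_v,y_v^{-1})\). The common background is the point mass at the \emph{neutral record} \((x_{\mathbf 1},y_{\mathbf 1}^{+1})\), where \(\mathbf 1=(1,\dots,1)\). Every \(h_j\) classifies this record correctly. All instances below are \(\zeta\)-heterogeneous.

Let \(u_\Pi(v)=\pm1\) if \(\widehat f(x_v)=y_v^{\pm1}\), and let \(u_\Pi(v)=0\) otherwise. The loss of \(\widehat f\) on \((x_v,y_v^{\pm1})\) is at least \((1\mp u_\Pi(v))/2\). On a random planted instance, the expected errors of one positive and one negative client therefore sum to at least
\begin{equation}
\label{eq:pair}
\zeta\,(1-\mathrm{Adv}/2).
\end{equation}
It suffices to prove each claim on average over the planted instance.

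(a) Use \(\lceil G/2\rceil\) positive and \(\lfloor G/2\rfloor\) negative clients. Take
\[
I=[-\pi/2,\pi/2],\qquad q_t(\pm1)=\frac{1\pm\sin t}{2},\qquad\ell=\pi .
\]
The score has variance one in the interior of \(I\). Positive clients always have \(v_j=1\) and negative clients always have \(v_j=-1\), so \(R(h_j)=0\). Since \(\sinh\epsilon\le1.2\epsilon\), inequality \eqref{eq:diag1} and the assumption on \(n\) give \(\sigma\le\sigma_0\) when \(c\) is small. Lemma~\ref{lem:transfer} gives \(\mathrm{Adv}\le0.04\). Summing \eqref{eq:pair} over \(\lfloor G/2\rfloor\) disjoint pairs of clients proves the claim.

(b) Use \(\lfloor G/2\rfloor\) clients of each sign. If \(G\) is odd, the remaining client holds only neutral records. Its dataset is fixed, so we regard it as part of the server. Take
\[
I=[-1,1],\qquad q_t(\pm1)=\frac{1\pm t/2}{2}.
\]
The scores are bounded by one. Since \(\delta\le1/(Gn^2)\), inequality \eqref{eq:diag2} lets us take
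\[
\sigma=2+1.2\,\zeta n\epsilon\sqrt{G/k}.
\]
Let \(\ell=2/\lceil3200\sigma\rceil\), so that \(1/3200\le\ell\sigma\le1/1600\). As \(k\ge64\), inequality \eqref{eq:adv} gives \(\mathrm{Adv}\le\ell/4\).

For \(h_j\), the corresponding function is \(u(v)=v_j\). Its advantage is \(\ell/2\), and \eqref{eq:pair} holds with equality. The average excess risk is therefore at least
\[
\frac{\lfloor G/2\rfloor}{G}\cdot\frac\zeta2\Bigl(\frac\ell2-\frac\ell4\Bigr)\ge\frac{\zeta\ell}{24}\ge\frac{\zeta}{76800\,\sigma}\ge c\min\left\{\zeta,\frac{\sqrt k}{\sqrt G\,n\epsilon}\right\}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:infinite}}
\label{app:infinite}

\begin{proof}
\emph{Dimension.} Suppose four hypotheses are split, and consider the patterns \((+,+,-,-)\) and \((+,-,+,-)\). In each, both labels are shared by two distinct hypotheses, so neither is a name. The first two hypotheses, say \(h_{j,\tau}\) and \(h_{j',\tau'}\), then take equal values in \(\{\pm1\}\) at one point and opposite values at another. If \(j=j'\), opposite values are impossible. If \(j\ne j'\), their values must be \(\tau'_j\) and \(\tau_{j'}\) at both points. This is a contradiction, so \(\sdim(\cH_\infty)\le3\).

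(a) Divide the pooled data into \(T=\lceil C\ln(1/(\alpha\delta))/\epsilon\rceil\) fixed blocks. Each block contains \(B=\lceil(3/\alpha)\ln(96/\alpha)\rceil\) records from every client and votes for one classifier:
\begin{itemize}
\item If the block contains a name, it votes for the hypothesis named first.
\item Otherwise, if all its labels are equal, it votes for that constant.
\item Otherwise it takes its first records \((x,+1)\) and \((x',-1)\) with each label, and the first \(j\) with \(x_j-x'_j=2\). It votes for the rule that predicts \(+1\) when coordinate \(j\) exists and equals \(1\), and predicts \(-1\) otherwise. If there is no such \(j\), it votes for the constant \(+1\).
\end{itemize}
Add Laplace noise of scale \(2/\epsilon\) to every nonzero vote count, and discard noisy counts below \(1+2\ln(2/\delta)/\epsilon\). Output the classifier with the largest remaining count, or a constant if none remains. One record affects one vote, so this stability-based histogram is \((\epsilon,\delta)\)-DP \citep[Section~3]{vadhan2017}.

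Suppose \(h_{j,\tau}\) has risk zero. Records labeled \(+1\) and \(-1\) differ by \(2\) in coordinate \(j\) and by at most \(1\) in every other coordinate. Hence only four classifiers can receive votes: the target, the rule for coordinate \(j\), and the two constants. Each block votes for a classifier that is consistent with it.

One of the four has at least \(T/4\) votes. For large \(C\), the threshold is below \(T/8\), and all noise values are at most \(T/16\) in absolute value with probability at least \(1-\alpha/3\). In that case the output has at least \(T/8\) votes. A fixed classifier with risk above \(\alpha/3\) is consistent with a block with probability at most \(e^{-B\alpha/3}\le\alpha/96\). By Markov's inequality and a union bound, the probability that one of the four has such a risk and at least \(T/8\) votes is at most \(4\cdot8\cdot\alpha/96=\alpha/3\). Thus \(\E R(\widehat f)\le\alpha\) with \(n=BT\).

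(b) Take \(\zeta=1\), \(\Sigma=\{-1,0,1\}\), \(I=[-\pi,\pi]\) and \(\ell=2\pi\). Let \(q_t\) put mass \(\sin^2(t/2)\) on \(\sgn(t)\) and the remaining mass on \(0\). This family is continuously differentiable, and its score has variance at most one. The \(\lceil G/2\rceil\) positive clients use \(\psi_g(v)=(v,+1)\), and the others use \(\psi_g(v)=(v,-1)\).

In a planted instance, \(v_j\) equals the label, and \(v_i\in\{0,\sgn\theta_i\}\) for \(i\ne j\). The instance is therefore realized by any \(h_{j,\tau}\) with \(\tau_i=\sgn\theta_i\) for \(i\ne j\).

Let \(c=\sigma_0/4\), and choose \(k\ge k_0\) so large that \(Gn\sinh(\epsilon)/\sqrt k\le\sigma_0/2\). Then \eqref{eq:diag1} gives \(\sigma\le\sigma_0\). Apply Lemma~\ref{lem:transfer} with \(u_\Pi(v)=\widehat f(v)\) when \(\widehat f(v)\in\{\pm1\}\), and \(u_\Pi(v)=0\) otherwise. We get \(\mathrm{Adv}\le0.04\), and the claim follows as in \eqref{eq:pair}.
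\end{proof}

\subsection{Proof of Theorem~\ref{thm:dro}}
\label{app:dro}

\begin{proof}
(a) Let \(B=\lfloor K/2\rfloor\ge K/3\) and \(k=P-B\ge P/2\). Use \(\lceil G/2\rceil\) positive and \(\lfloor G/2\rfloor\) negative clients. For each \(i\in[B]\), draw an independent planted instance from the family in the proof of Theorem~\ref{thm:lower}(a), with planted index \(j_i\). A client generates a record by choosing \(i\in[B]\) uniformly and drawing \(v\in\{\pm1\}^k\) with its parameter in instance \(i\). The feature vector is \((v,e_i)\in[-1,1]^P\). The label is \(2i-1\) for a positive client and \(2i\) for a negative one.

Let \(M^*\) have rows \(M^*_{2i-1}=(e_{j_i}/2,\,e_i)\) and \(M^*_{2i}=(-e_{j_i}/2,\,e_i)\), with a zero last row if \(K\) is odd. On every record, the correct class has score \(3/2\) and all other scores lie in \([-1/2,1/2]\). The loss is therefore \(0\) for the correct label and at most \(3\) for any other. Also \(\phi(M^*)\le3\). Taking \(\lambda=3\max\{1,1/\kappa\}\) in \eqref{eq:dro} gives \(F(M^*)\le0.15\).

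Now fix \(i\) and condition on the other instances. This is the setting of Section~\ref{sec:lower} with \(\zeta=1/B\). Let \(u_\Pi(v)\) be the margin \((\widehat M_{2i-1}-\widehat M_{2i})(v,e_i)\), clipped to \([-1,1]\). The losses of \(\widehat M\) at \((v,e_i)\) with labels \(2i-1\) and \(2i\) are at least \(1-u_\Pi(v)\) and \(1+u_\Pi(v)\), respectively.

Suppose \(Gn\le cB\sqrt k/\epsilon\). Since \(\delta\le\epsilon/\sqrt k\), Lemmas~\ref{lem:diagonal} and~\ref{lem:transfer} give \(\mathrm{Adv}\le0.04\) for every \(i\). The objective \(F\) is at least the average expected loss. Hence, on average over the instances,
\[
\E F(\widehat M)\ge\frac{\lfloor G/2\rfloor}{G}(2-0.04)>0.65 .
\]
The excess is then more than \(1/2>\alpha\) on some instance, which proves (a).

\emph{A small net.} In the rest of the proof, constants depend on \(r\), \(\kappa\) and \(\alpha\). For an integer \(s\ge1\), let \(\cN\) be the set of matrices with entries in \(\mathbb Z/s\), first row zero and \(\phi\le2/r\). Each row has \(\ell_1\) norm at most \(2/r\), so \(\ln|\cN|\le(2Ks/r)\ln(2P+1)\). We claim that some \(s=O(\ln K)\) gives \(\min_{\cN}F\le\inf F+\alpha/2\).

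Since \(F(0)=1\), we can choose \(M\) with \(F(M)\le\min\{1,\inf F+\alpha/4\}\). Subtracting the first row from all rows does not change \(F\), so we may assume that this row is zero. As \(F\ge r\phi\), we have \(\phi(M)\le1/r\).

Take a Poisson process of rate \(s\) on \([P]\times\mathbb R\). Let \(M'_{yj}\) be \(\sgn(M_{yj})/s\) times the number of its points on \(\{j\}\times\mathbb R\) between \(0\) and \(M_{yj}\). For labels \(y,y'\) and \(x\in[-1,1]^P\), consider the variables
\[
s\bigl(\|M'_y-M'_{y'}\|_1-\|M_y-M_{y'}\|_1\bigr)\qquad\text{and}\qquad s\,(M'_y-M_y)x .
\]
Each is a centered Poisson integral of a function bounded by one, supported on a set of intensity at most \(s/r\). Its log moment generating function at any \(|t|\le1\) is thus at most \(t^2s/r\). For \(s\ge r\ln(2K^2)\), the maximal inequality gives
\[
\E|\phi(M')-\phi(M)|\le\eta,\qquad\E\|(M'-M)x\|_\infty\le\eta,\qquad\eta:=2\sqrt{\frac{\ln(2K^2)}{rs}} .
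\]
The loss \(L\) is nonincreasing in \(\lambda\) and is \(2\)-Lipschitz in the score vector with respect to \(\ell_\infty\). Raising each optimal \(\lambda\) by \(|\phi(M')-\phi(M)|\) shows that \(\E F(M')\le F(M)+(r+2)\eta\). With \(s=O(\ln K)\), some realization has \(F(M')\le F(M)+\alpha/4\le2\). It satisfies \(\phi(M')\le2/r\), so it lies in \(\cN\). This proves the claim, with \(\ln|\cN|=O(K\ln K\ln P)\).

\emph{Reduction to finitely many means.} For \(M\in\cN\), the loss \(L\) takes values in \([0,1+2/r]\). It is \(\kappa\)-Lipschitz in \(\lambda\), constant for \(\lambda\ge(1+2/r)/\kappa\), and \((2/r)\)-Lipschitz in \(x\) with respect to \(\ell_\infty\). We may therefore restrict \(\lambda\) to \(O(1)\) values for each \(M\), and round each feature to \(O(1)\) values, while changing \(F\) on \(\cN\) by at most \(\alpha/16\). After this, \(F\) is determined on \(\cN\) by the means of \(O(|\cN|)\) bounded functions at each client, and it is \(1\)-Lipschitz in those means. When \(n\ge C\ln|\cN|\), the expected largest sampling error of a client's means is at most \(\alpha/16\).

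(b) There are \(K\,e^{O(P)}=e^{O(P)}\) rounded records. Each client releases its empirical means by Lemma~\ref{lem:release}, after rescaling, with expected largest error \(\alpha/8\). This requires \(n=O(\sqrt{P\ln(1/\delta)}\,\ln|\cN|/\epsilon)\). The server minimizes the resulting estimate of \(F\) over \(\cN\). The excess is at most \(\alpha/2+2(\alpha/16+\alpha/16+\alpha/8)=\alpha\).

(c) The empirical version of \(F(M)\) has sensitivity at most \((1+2/r)/(Gn)\). The exponential mechanism on \(\cN\) minimizes it to within \(\alpha/4\) in expectation with \(n=O(\ln|\cN|/\epsilon)\). The excess is again at most \(\alpha\).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:twoparty}}
\label{app:twoparty}

\begin{proof}
Use the family in the proof of Theorem~\ref{thm:lower}(a), with \(\zeta=1\) and \(\psi_g(v)=v\). The first party is positive and the second is negative. For large \(C\) and small \(c\), inequality \eqref{eq:diag1} gives \(\sigma\le\sigma_0\). By \eqref{eq:tv}, some planted instance has \(\TV(p_*,p_{\theta(a)})\le0.04\).

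On this instance \(\Gamma=n\). When both parties have parameter \(\theta(a)\), each of the \(k\) sums in \(\Gamma\) has mean zero. Hoeffding's inequality then gives \(\PP(\Gamma\ge n/2)\le ke^{-n/4}\).

Suppose that the output is within \(n/4\) of \(\Gamma\) with probability at least \(2/3\) on all inputs. The event that the output is at least \(3n/4\) then has probability at least \(2/3\) under \(p_*\), and at most \(1/3+ke^{-n/4}\) under \(p_{\theta(a)}\). For large \(n\), this contradicts the bound on the total variation distance.
\end{proof}

\end{document}
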